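# Tree Approximation and the Widths of Deformation Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orbit of a function $f$ on the $d$-dimensional torus is the set of all $f\circ\varphi$, where $\varphi$ differs from the identity by a map whose Lipschitz constant is below a fixed small bound. For every $f$, we determine the entropy numbers of the orbit in $L_p$ ($1\le p<\infty$), its manifold widths ($1<p<\infty$, $d\ge2$), and its Kolmogorov widths ($p=2$). Up to constant factors in the value and the index, each equals an explicit modulus of continuity of $f$. For $1<p<\infty$, and under the same restrictions, the three quantities dominate the errors of tree, $n$-term, and linear approximation of $f$ by Lipschitz wavelets. They also characterize the corresponding approximation classes of every order $\alpha<1/d$. This describes the tree approximation classes without reference to a basis or a grid. It also gives a converse to the tree encoding theorem on every bounded set that is stable under deformations.

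**AMS subject classification:** 41A25, 41A46, 42C40, 94A34.

**Key Words:** tree approximation, $n$-term approximation, entropy, widths, approximation classes.

## 1 Introduction

There are three standard ways to approximate a function with $n$ wavelets. Linear approximation takes the first $n$ of them, $n$-term approximation takes any $n$, and tree approximation takes $n$ whose indices form a tree. Baraniuk, DeVore, Kyriazis, and Yu [BDKY] characterized the functions with a given rate of tree approximation in $L_2$ through a maximal function of their wavelet coefficients. We ask what property of the function itself is measured by this rate, and whether another method of encoding could do better.

Optimality is usually discussed for sets of functions. On Besov balls, tree approximation attains the Kolmogorov entropy [CDDD], as adaptive partitions do on Sobolev balls [BS], and $n$-term approximation attains the manifold widths [DHM], [DKLT]. Donoho [Do] and Kerkyacharian and Picard [KP] treat more general sets, under assumptions expressed through an unconditional basis. These results do not address an individual function, since a set with one element has no entropy.

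We attach to each function the set of its small Lipschitz deformations, which we call its orbit. Such deformations are a common model for the variability of images [Ma]. Orbits under translations alone have been studied in connection with widths [Is], transport problems [OR], and compression [WB]. They are finite dimensional, and wavelets are in general far from optimal on them.

We show that the Lipschitz orbit recovers all three forms of wavelet approximation:

| size of the orbit of $f$ | approximation of $f$ | range |
|---|---|---|
| entropy numbers | tree | $1<p<\infty$ |
| manifold widths | $n$-term | $1<p<\infty$, $d\ge2$ |
| Kolmogorov widths | linear | $p=2$ |

In each row, the size of the orbit dominates the approximation error for every $f$ and $n$, up to constants in the value and the index. The two have the same rates of decay for orders below $1/d$.

A bump of width $2^{-j}$ illustrates the table. Following its deformations to a fixed relative accuracy takes about $j$ bits, a bounded number of real parameters, or a linear space of dimension about $2^{jd}$. These are the numbers of wavelets that the three methods spend on the bump.

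Several ingredients of the proofs are known. Lower bounds from embedded cubes appear in [Do], Borsuk's theorem is used as in [DHM], and averaging over translations as in [Is]. Moduli defined by packings of cubes go back to John and Nirenberg, Brudnyi, and Kruglyak; see [KK]. The separate treatment of chains and branching nodes is used in [CDPX], and our count of branching nodes is of the kind used for net trees [HM].

Two steps carry the main weight. The first is a random deformation made of nested translations, which records a fixed amount of information for each node of a tree without accumulating distortion. Its nodes are selected by a rule modeled on the supernode property in [BDKY, Lemma 4.2]. The second is a direct estimate for $n$-term approximation that needs no smoothness assumption.

Section 2 states the results. Sections 3 and 4 prepare the proofs, which occupy the rest of the paper.

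## 2 Main results

We work with real functions on $\Omega:=\mathbb R^d/\mathbb Z^d$. The distance $|x-y|$ is induced by the maximum norm. We write $Q(x,r):=\{y:|y-x|<r\}$ and $2Q(x,r):=Q(x,2r)$.

Fix $0<\eta\le1/2$. A *displacement* is a map $u:\Omega\to\mathbb R^d$ with $|u(x)-u(y)|\le\eta|x-y|$, and $\varphi=\mathrm{id}+u$ is then a *deformation*. It is a $\frac32$-Lipschitz bijection with a $2$-Lipschitz inverse, so that

$$2^{-d}\int_{\varphi(A)}|g|\le\int_A|g\circ\varphi|\le 2^d\int_{\varphi(A)}|g|. \tag{2.1}$$

The *orbit* of $f\in L_p$, $1\le p<\infty$, is

$$\mathcal O(f):=\{f\circ\varphi:\ \varphi\text{ a deformation}\}.$$

By (2.1) and the density of continuous functions, $f\circ\varphi\in L_p$ depends continuously on $\varphi$ in the uniform topology. Hence $\mathcal O(f)$ is compact.

We use three measures of the size of a set $K\subset L_p$.

* The *entropy number* $\epsilon_n(K)_p$ is the infimum of the $\epsilon$ for which $2^n$ balls of radius $\epsilon$ cover $K$.
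* The *manifold width* $\delta_n(K)_p$ is the infimum of $\sup_{g\in K}\|g-G(F(g))\|_p$ over continuous maps $F:K\to\mathbb R^n$ and $G:\mathbb R^n\to L_p$.
* The *Kolmogorov width* $d_n(K)_p$ is the infimum of $\sup_{g\in K}\operatorname{dist}(g,V)_p$ over linear spaces $V$ of dimension at most $n$.

Let $\mathcal D_j$, $j\ge0$, be the set of dyadic cubes $I$ of side $\ell(I)=2^{-j}$, and let $x_I$ be the center of $I$. Fix an integer $\Lambda\ge4$ and put $I^*:=Q(x_I,\Lambda\ell(I))$. Then $J\subset I$ implies $J^*\subset I^*$. The local oscillation of $f$ is

$$e(A):=e(f,A):=\inf_{c\in\mathbb R}\int_A|f-c|^p .$$

The *tree modulus* of $f$ is

$$\omega_n^t(f)_p:=\min_{\#\mathcal P\le n}\Big(\sum_{I\in\mathcal P}e(I^*)\Big)^{1/p}, \tag{2.2}$$

where $\mathcal P$ runs over the partitions of $\Omega$ into dyadic cubes. The *uniform modulus* $\omega_n^u(f)_p$ is defined in the same way, using only the partitions $\mathcal D_j$.

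A *packing* is a finite family of cubes $Q_k$, of radii at most $1/16$, whose doubles are pairwise disjoint. We number them so that $e(Q_1)\ge e(Q_2)\ge\cdots$, and define

$$\omega_n^*(f)_p:=\sup_{\text{packings}}\Big(\sum_{k>n}e(Q_k)\Big)^{1/p}. \tag{2.3}$$

Constants $c,C$ may depend on $d,p,\eta,\Lambda$ and on the wavelets introduced below, but never on $f$ or $n$. Constants in subscripts are integers. We write $x_n\approx y_n$ if $x_{Cn}\le Cy_n$ and $y_{Cn}\le Cx_n$ for all $n\ge1$.

**Theorem 2.1** *Let $f\in L_p(\Omega)$.*

(i) *If $1\le p<\infty$, then $\epsilon_n(\mathcal O(f))_p\approx\omega_n^t(f)_p$.*

(ii) *If $1<p<\infty$ and $d\ge2$, then $\delta_n(\mathcal O(f))_p\approx\omega^*_n(f)_p$.*

(iii) *If $p=2$, then $d_n(\mathcal O(f))_2\approx\omega^u_n(f)_2$.*

For the remaining statements let $1<p<\infty$. We use periodized, compactly supported, biorthogonal wavelets whose primal and dual generators are Lipschitz. Thus

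$$f=\int_\Omega f+\sum_I A_I(f),\qquad A_I(f):=\sum_{k=1}^{2^d-1}\langle f,\tilde\psi_I^k\rangle\psi_I^k .$$

Let $a_I(f)$ be the Euclidean norm of the coefficients in $A_I(f)$. Taking $\Lambda$ large enough, we have the following known facts (see [Me], [Te], [CDH]).

**(W1)** The functions $\psi_I^k,\tilde\psi_I^k$ are supported in $I^*$, have mean zero, and are bounded by $C|I|^{-1/2}$. Their Lipschitz constants are at most $C|I|^{-1/2}/\ell(I)$.

**(W2)** If $g$ has mean zero, then $\|g\|_p\asymp\|(\sum_Ia_I(g)^2|I|^{-1}\mathbf 1_I)^{1/2}\|_p$. In particular, the basis is unconditional.

**(W3)** Normalize the wavelets in $L_p$. A combination of $k$ of them with coefficients $c_i$ has norm between $ck^{1/p}\min|c_i|$ and $Ck^{1/p}\max|c_i|$. Retaining the $k$ largest terms of an expansion gives an error at most $C$ times that of best $k$-term approximation.

Let $\Sigma_n$ consist of the functions $S=\text{const}+\sum_{I\in\Gamma}A_I(S)$ with $\#\Gamma\le n$. In $\Sigma_n^t$ we require that $\Gamma$ be a *tree*, that is, contain the ancestors of each of its cubes. In $\Sigma_n^u$ we require $\Gamma=\bigcup_{i<j}\mathcal D_i$ with $2^{jd}\le n$. The distances in $L_p$ from $f$ to these three sets are denoted by $\sigma_n(f)_p$, $t_n(f)_p$, and $E_n(f)_p$.

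**Theorem 2.2** *For $1<p<\infty$, $f\in L_p$, and $n\ge1$,*

$$t_n(f)_p\le C\omega_n^t(f)_p,\qquad E_n(f)_p\le C\omega^u_n(f)_p ,$$

*and, if $d\ge2$,*

$$\sigma_{Cn}(f)_p\le C\omega_n^*(f)_p. \tag{2.4}$$

The two theorems give, for every individual $f$,

$$\begin{aligned}t_{Cn}(f)_p&\le C\epsilon_n(\mathcal O(f))_p,\\ \sigma_{Cn}(f)_p&\le C\delta_n(\mathcal O(f))_p\quad(d\ge2),\\ E_{Cn}(f)_2&\le Cd_n(\mathcal O(f))_2.\end{aligned} \tag{2.5}$$

For instance, if any $n$-bit encoder reproduces all deformations of $f$ to accuracy $\epsilon$, then a wavelet tree with $Cn$ nodes reproduces $f$ to accuracy $C\epsilon$.

Put $|(x_n)|_{\alpha,q}:=(\sum_{n\ge1}(n^\alpha x_n)^q/n)^{1/q}$, with the usual change for $q=\infty$. The class $\mathcal A_q^\alpha(L_p,\mathrm{tree})$ has quasi-norm $\|f\|_p+|(t_n(f)_p)|_{\alpha,q}$. The classes $\mathcal A^\alpha_q(L_p)$ and $\mathcal A^\alpha_q(L_p,\mathrm{lin})$ are defined with $\sigma_n$ and $E_n$.

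**Theorem 2.3** *Let $1<p<\infty$, $0<\alpha<1/d$, and $0<q\le\infty$. With constants that also depend on $\alpha$ and $q$,*

$$\begin{aligned}\|f\|_{\mathcal A^\alpha_q(L_p,\mathrm{tree})}&\asymp\|f\|_p+|(\epsilon_n(\mathcal O(f))_p)|_{\alpha,q},\\ \|f\|_{\mathcal A^\alpha_q(L_p)}&\asymp\|f\|_p+|(\delta_n(\mathcal O(f))_p)|_{\alpha,q}\quad(d\ge2),\\ \|f\|_{\mathcal A^\alpha_q(L_2,\mathrm{lin})}&\asymp\|f\|_2+|(d_n(\mathcal O(f))_2)|_{\alpha,q}.\end{aligned}$$

For $p=2$, the first line is a description without wavelets of the periodic versions of the spaces $X^\alpha_{2,q}$ in [BDKY].

Call a bounded set $K\subset L_p$ *stable* if there is an $A$ such that $\mathcal O(f)\subset AK$ for all $f\in K$. Examples include the unit balls of Hölder spaces of order at most one and of $BV\cap L_\infty$. No convexity or condition on wavelet coefficients is involved. We write $t_n(K)_p:=\sup_{f\in K}t_n(f)_p$, and similarly for the other errors.

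**Corollary 2.4** *Let $1<p<\infty$ and let $K$ be stable. With constants that also depend on $A$, the following hold.*

(i) *$t_{Cn}(K)_p\le C\epsilon_n(K)_p$. For each $\alpha>0$, we have $\epsilon_n(K)_p=O(n^{-\alpha})$ if and only if $t_n(K)_p=O(n^{-\alpha})$.*

(ii) *If $d\ge2$ and $K$ is compact, then $\delta_n(K)_p\approx\sigma_n(K)_p$.*

(iii) *If $p=2$, then $d_n(K)_2\approx E_n(K)_2$.*

*For $\eta\le1/5$ and $0<\alpha<1/d$, the unit ball of $\mathcal A^\alpha_\infty(L_p,\mathrm{tree})$ is itself stable. Up to scalar multiples, it is therefore the largest stable set with entropy numbers $O(n^{-\alpha})$.*

The optimality of $n$-term approximation persists without continuous parameter selection. The *pseudo-dimension* of a set $\mathcal H$ of functions is the VC dimension of the sets $\{(x,y):h(x)>y\}$, $h\in\mathcal H$. It was used for Sobolev balls in [MR].

**Corollary 2.5** *Let $1<p<\infty$ and $d\ge2$. If a set $\mathcal H$ of measurable functions has pseudo-dimension at most $n$, where $n\ge1$, then for every $f\in L_p$,*

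$$\sigma_{Cn}(f)_p\le C\sup_{g\in\mathcal O(f)}\operatorname{dist}(g,\mathcal H)_p .$$

**Remark 2.6** For $d\ge2$ and $p=d/(d-1)$, the Poincaré inequality gives $e(Q)^{1/p}\le C|Df|(Q)$. Hence $\omega_n^*(f)_p\le Cn^{-1/d}|f|_{BV}$. Thus (2.4) contains, for our wavelets, the Jackson inequality for $BV$, first proved in [CDPX] for the bivariate Haar system. The estimate (2.4) is false for $d=1$, since $\omega_n^*$ vanishes for a step function when $n$ is large.

**Remark 2.7** The bound $1/d$ in Theorem 2.3 cannot be raised in general. A smooth nonconstant $f$ has $\omega_n^*(f)_p\ge c_fn^{-1/d}$, so its orbit has widths and entropy numbers at least of this order (Lemma 3.4). Its wavelet errors decay faster if there are two vanishing moments.

Nor can the displacements be restricted to a bounded subset of $C^{1+\gamma}$, $\gamma>0$. Such a set has entropy numbers $O(n^{-(1+\gamma)/d})$ in the uniform norm [KT]. For $0<s<1$, the function $f=\sum_I\ell(I)^{s+d/2}\psi^1_I$ is in $C^s$, so its restricted orbit has entropy numbers $O(n^{-s(1+\gamma)/d})$. However, $t_n(f)_2\ge cn^{-s/d}$.

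## 3 Notation and properties of deformations

In §§3–5 we allow $1\le p<\infty$ and $d\ge1$. From now on we omit the subscript $p$ from errors, widths, and moduli.

The quantity $e(\cdot,A)^{1/p}$ is a seminorm, dominated by the norm of $L_p(A)$. The set function $e$ is increasing and is superadditive on disjoint sets. Also, $e(Q(x,r))\to0$ uniformly in $x$ as $r\to0$. We write $e_1$ for the oscillation with exponent one, so that $e_1(A)\le|A|^{1/p'}e(A)^{1/p}$.

**Lemma 3.1** *Let $Q_1,\dots,Q_k$ have radius $r$, and suppose that their set of centers is connected by steps of length at most $r$. Then $e(\bigcup Q_i)\le C_k\sum e(Q_i)$. The same holds for $e_1$.*

**Proof:** Let $c_i$ be a best constant on $Q_i$. Two cubes with centers at most $r$ apart share a fraction at least $2^{-d}$ of their measure. For such cubes, $|c_i-c_j|^p|Q_i|\le C(e(Q_i)+e(Q_j))$. Use $c_1$ on the whole union. □

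For $Q=Q(x,r)$, let

$$\chi_Q(y):=\min\{1,(2-|y-x|/r)_+\}.$$

If $|v|\le\eta r$, then $v\chi_Q$ is a displacement which equals $v$ on $Q$ and vanishes off $2Q$. A finite sum of displacements is again a displacement if, at almost every point, at most one of them has a nonzero derivative. This applies in particular when the sets on which they are nonzero are disjoint.

**Lemma 3.2** *If $Q$ has radius $r\le1/16$, there is a $v$ with $|v|\le\eta r$ and*

$$\int_Q|f(y+v)-f(y)|^p\,dy\ge c\,e(Q).$$

**Proof:** We have $e(Q)\le|Q|^{-1}\iint_{Q\times Q}|f(y)-f(z)|^p$. Hence some $w$ with $|w|<2r$ satisfies

$$\int_{Q\cap(Q-w)}|f(y+w)-f(y)|^p\,dy\ge2^{-d}e(Q).$$

Take $v=w/\lceil2/\eta\rceil$ and apply the triangle inequality along the segment from $y$ to $y+w$, which lies in $Q$. □

**Lemma 3.3** *For each $\nu\ge1$ there are displacements $u_1,\dots,u_\nu$ such that the sets $U_i:=\{u_i\ne0\}$ are disjoint and the functions $\Delta_i:=f\circ(\mathrm{id}+u_i)-f$ satisfy*

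$$\|\Delta_i\|_p\ge\delta:=c\,\nu^{-1/p}\omega_\nu^*(f).$$

*In particular, $\mathcal O(f)$ contains $f_s:=f+\sum s_i\Delta_i$ for all $s\in\{0,1\}^\nu$.*

**Proof:** We may assume $\omega_\nu^*(f)>0$. Choose a packing with $S:=\sum_{k>\nu}e(Q_k)\ge\omega_\nu^*(f)^p/2$. We find $\nu$ disjoint groups of its cubes, each with total oscillation at least $S/(2\nu)$.

If $e(Q_\nu)\ge S/(2\nu)$, take the first $\nu$ cubes singly. Otherwise every term of $S$ is below $S/(2\nu)$, and we can successively form $\nu$ groups with sums in $[S/(2\nu),S/\nu)$. Let $u_i$ be the sum, over the $i$-th group, of the displacements $v\chi_Q$ given by Lemma 3.2. □

**Lemma 3.4** *For $n\ge1$, we have $\omega^*_{8n}(f)\le C\epsilon_n(\mathcal O(f))$ and $\omega^*_{2n}(f)\le C\delta_n(\mathcal O(f))$.*

**Proof:** First take $\nu=8n$. Given $g\in L_p$, at least one of $f$ and $f+\Delta_i$ has distance at least $\delta/2$ from $g$ in $L_p(U_i)$. By Hoeffding's inequality, a ball of radius less than $(\nu/4)^{1/p}\delta/2$ contains $f_s$ for at most a fraction $\exp(-\nu/8)<2^{-n}$ of the $s$. This proves the first bound.

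Next take $\nu=2n$. For $\xi$ in the unit sphere of $\mathbb R^{n+1}$, let $z_i(\xi)$ be the number $L\sum_{k=0}^n\xi_ki^k$ truncated to $[-1,1]$, where $1\le i\le\nu$. A nonzero polynomial of degree at most $n$ has at most $n$ zeros. By compactness, if $L$ is large then at least $n$ of the $z_i(\xi)$ equal $\pm1$, for every $\xi$. Put

$$g_\xi:=f\circ\Big(\mathrm{id}+\sum_i\tfrac12(1+z_i(\xi))u_i\Big).$$

Then $\xi\mapsto g_\xi\in\mathcal O(f)$ is continuous, and $\|g_\xi-g_{-\xi}\|_p\ge n^{1/p}\delta$. By Borsuk's theorem, every continuous $F:\mathcal O(f)\to\mathbb R^n$ identifies some pair $g_\xi,g_{-\xi}$. Hence $\delta_n(\mathcal O(f))\ge n^{1/p}\delta/2$. □

**Lemma 3.5** *For every deformation $\varphi$, we have $\omega_n^*(f\circ\varphi)\le C\omega_n^*(f)$.*

**Proof:** Let $Q=Q(x,r)$ belong to a packing. By Lemma 3.1 and (2.1), there is a $z$ with $|z-x|\le r$ such that

$$e(f\circ\varphi,Q)\le Ce(f\circ\varphi,Q(z,r/8))\le Ce(f,Q'),\qquad Q':=Q(\varphi(z),r/4).$$

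Since $\varphi^{-1}(2Q')\subset2Q$, the cubes $Q'$ also form a packing. □

## 4 Properties of the singular set

In this section we fix $n\ge1$ and $\lambda>0$ with

$$\omega_n^*(f)^p\le n\lambda. \tag{4.1}$$

Every packing then satisfies

$$\sum_k\min\{e(Q_k),\lambda\}\le2n\lambda. \tag{4.2}$$

We first show that all oscillations larger than $\lambda$ occur near $O(n)$ points.

**Lemma 4.1** *There is a nonempty set $X\subset\Omega$ with $\#X\le3n$ such that*

$$\operatorname{dist}(z,X)\ge8r\quad\Longrightarrow\quad e(Q(z,r))\le\lambda. \tag{4.3}$$

**Proof:** Call $Q$ heavy if $e(Q)>\lambda$. Sufficiently small cubes are not heavy. Run through the radii $2^{-j}$, $j\ge4$, from small to large. At each radius, select heavy cubes for as long as the doubles of all selected cubes remain disjoint. By (4.2), at most $2n$ cubes are selected. Let $X$ consist of their centers and one arbitrary point.

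Suppose that $Q(z,r)$ is heavy and $r\le1/16$. Choose $j$ with $r\le2^{-j}<2r$. The double of $Q(z,2^{-j})$ meets the double of a selected cube of radius at most $2^{-j}$. Hence $\operatorname{dist}(z,X)<8r$. For $r>1/16$ this inequality is automatic. □

**Lemma 4.2** *Let $\mathcal Q$ be a family of cubes $Q(z,r)$ whose radii have the form $2^{-j}r_0$ and satisfy $8r\le\operatorname{dist}(z,X)\le Lr$. Suppose that distinct cubes of the same radius $r$ have centers at least $r/L$ apart. Then*

$$\sum_{Q\in\mathcal Q}e(Q)\le C_Ln\lambda .$$

**Proof:** Each cube has $r\le1/16$, and $e(Q)\le\lambda$ by (4.3). On $2Q$ the distance to $X$ lies between $6r$ and $(L+2)r$. So two cubes whose doubles meet have comparable radii, and each double meets at most $C_L$ others. Any finite subfamily therefore splits into $C_L+1$ packings. Apply (4.2) to each. □

Choose $X_0\subset X_1\subset\cdots\subset X$ so that $X_j$ is a maximal subset of $X$ with mutual distances at least $2^{-j}$. Every point of $X$ is then at distance less than $2^{-j}$ from $X_j$. Set

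$$\rho:=12\Lambda,\qquad R:=2^m,$$

where $m$ is the least integer with $2^m\ge256\rho/\eta$.

A *node* is a pair $a=(x,j)$ with $x\in X_j$. When a node is under discussion we write $r:=2^{-j}$, and we put

$$Q_a:=Q(x,\rho r),\qquad D_a:=Q(x,Rr/4).$$

The node is *isolated* if $j>m$ and all other points of $X_j$ have distance at least $Rr$ from $x$.

**Lemma 4.3** *At most $Cn$ nodes are not isolated.*

**Proof:** There are at most $(m+1)\#X$ nodes with $j\le m$. If $j>m$ and $(x,j)$ is not isolated, there is a $y\in X_j\setminus\{x\}$ with $|x-y|<2^{m-j}$. The points $x,y$ cannot both lie in $X_{j-m}$. Charge the node to one of them that lies in $X_j\setminus X_{j-m}$. A point of $X$ is charged at no more than $m$ levels, and by at most $(2R+1)^d$ nodes at each level. □

We record three properties of nodes.

**Property 1:** *If $(x,j)$ is isolated and $y\in X$, then $|y-x|<r$ or $|y-x|>(R-1)r$.*

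Indeed, $y$ is at distance less than $r$ from a point of $X_j$.

**Property 2:** *The set $\mathcal T_X:=\{I:\operatorname{dist}(x_I,X)<8\Lambda\ell(I)\}$ is a tree, and it contains every $I$ with $e(I^*)>\lambda$. Each $I\in\mathcal T_X$ can be assigned a node $a(I)$ of the same level with $I^*\subset Q_{a(I)}$. Each node is assigned to at most $(2\rho)^d$ cubes.*

This follows from (4.3) and the inequality $9\Lambda+1\le\rho$.

Let $\mathcal E$ be the set of isolated nodes whose level is divisible by $m$.

**Property 3:** *Let $a,b\in\mathcal E$ be distinct, with the level of $b$ at least that of $a$. Then either $D_a\cap D_b=\emptyset$, or $b$ has a larger level and $D_b\subset Q_a$.*

For equal levels, the sets are disjoint by isolation. Otherwise $D_b$ has its center in $X$ and has radius at most $r/4$, where $r$ belongs to $a$. Property 1 gives the claim.

## 5 The entropy of an orbit

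In this section we prove Theorem 2.1(i). We begin with the upper bound, in which the deformation is encoded and the values of $f$ are not.

**Theorem 5.1** *For $1\le p<\infty$ and $n\ge1$, we have $\epsilon_{Cn}(\mathcal O(f))\le C\omega_n^t(f)$.*

**Proof:** Let $\mathcal P$ attain (2.2). Its cubes and their ancestors number at most $2n$. For each of these cubes $I$, record the dyadic cube of side $\ell(I)$ that contains $\varphi^{-1}(x_I)$. Since $\varphi^{-1}$ is $2$-Lipschitz, the record for the parent of $I$ leaves at most $6^d$ possibilities for $I$. So there are at most $6^{2dn}$ complete records.

Suppose that $\varphi$ and $\bar\varphi$ have the same record. For $I\in\mathcal P$ and $y\in\varphi^{-1}(I)$, we have $|y-\bar\varphi^{-1}(x_I)|\le2\ell(I)$, and therefore $|\bar\varphi(y)-x_I|\le3\ell(I)$. Thus both deformations map $\varphi^{-1}(I)$ into $I^*$. By (2.1),

$$\int_{\varphi^{-1}(I)}|f\circ\varphi-f\circ\bar\varphi|^p\le2^{p+d}e(I^*).$$

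Sum over $I\in\mathcal P$. □

For the converse, we keep the notation of §4. Order $\mathcal E$ by writing $b\preceq a$ if $D_b\subset D_a$. Give each $a\in\mathcal E$ the capacity

$$\kappa(a):=\Big\lfloor\frac{e(Q_a)}{2^d3^p\lambda}\Big\rfloor .$$

A set $\mathcal F\subset\mathcal E$ is *admissible* if

$$N(a):=\#\{b\in\mathcal F:b\preceq a\}\le\kappa(a),\qquad a\in\mathcal E. \tag{5.1}$$

In words, the oscillation on $Q_a$ must pay for all selected nodes below $a$. Only finitely many nodes have positive capacity, and every admissible set consists of such nodes.

**Lemma 5.2** *If $\mathcal F$ is admissible, there is a random deformation $\varphi$ such that*

$$\mathbb E\,4^{-\|f\circ\varphi-g\|_p^p/\lambda}\le2^{-\#\mathcal F}\qquad\text{for all }g\in L_p. \tag{5.2}$$

**Proof:** For each $a=(x,j)\in\mathcal F$, choose $v_a$ independently and uniformly from the four vectors

$$(9\rho rk,0,\dots,0),\qquad k=0,1,2,3.$$

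Let $H_a:=Q(x,Rr/8)$, so that $2H_a=D_a$. By the choice of $R$, we have $|v_a|\le\eta Rr/8$ and $Q_a-v_a\subset H_a$.

The *children* of $a$ are the maximal members of $\mathcal F$ strictly below $a$. Starting from the minimal members, define

$$u_a':=\sum_{b\text{ child of }a}u_b,\qquad u_a:=v_a\chi_{H_a}+u_a'(\cdot+v_a).$$

Inductively, $u_a$ is a displacement that vanishes off $D_a$. To see this, note that by Property 3 the sets $D_b$ of the children are disjoint subsets of $Q_a$. So $u_a'$ is a displacement that vanishes off $Q_a$. Its translate vanishes off $H_a$, while $\chi_{H_a}$ is constant on $H_a$.

Put $f_a:=f\circ(\mathrm{id}+u_a)$ and $f_a':=f\circ(\mathrm{id}+u'_a)$. Then

$$f_a=f'_a(\cdot+v_a)\ \text{ on }H_a,\qquad f_a'=f\ \text{ off }Q_a,\qquad f'_a=f_b\ \text{ on }D_b, \tag{5.3}$$

where $b$ is any child of $a$. Since $\mathrm{id}+u_a'$ maps $Q_a$ onto itself, (2.1) and (5.1) give

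$$e(f_a',Q_a)\ge2^{-d}e(Q_a)\ge3^p\lambda N(a). \tag{5.4}$$

Consider any two outcomes $f_a,\bar f_a$ in which $v_a$ takes different values $v,\bar v$. The cube $Q':=Q_a+\bar v-v$ is disjoint from $Q_a$. By Property 1, its center has distance at least $8\rho r$ from $X$, so $e(Q')\le\lambda$. On $Q_a-v$, the function $f_a$ is a translate of $f'_a|_{Q_a}$, and $\bar f_a$ is a translate of $f|_{Q'}$. Hence, by (5.4),

$$\|f_a-\bar f_a\|_{L_p(D_a)}\ge3(\lambda N(a))^{1/p}-\lambda^{1/p}\ge2(\lambda N(a))^{1/p}. \tag{5.5}$$

We now prove by induction that, for all $g$,

$$\mathbb E\,4^{-\|f_a-g\|^p_{L_p(D_a)}/\lambda}\le2^{-N(a)}. \tag{5.6}$$

By (5.5), there is a value $v$ such that $\|f_a-g\|^p_{L_p(D_a)}\ge\lambda N(a)$ whenever $v_a\ne v$. When $v_a=v$, (5.3) gives

$$\|f_a-g\|^p_{L_p(D_a)}\ge\sum_{b\text{ child of }a}\|f_b-g(\cdot-v)\|^p_{L_p(D_b)}.$$

The terms on the right are independent of one another and of $v_a$. Also, $\sum_bN(b)=N(a)-1$. The expectation in (5.6) is therefore at most

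$$4^{-N(a)}+\tfrac14\,2^{-(N(a)-1)}\le2^{-N(a)} .$$

Finally, let $\varphi:=\mathrm{id}+\sum u_a$, with the sum taken over the maximal members of $\mathcal F$. Their sets $D_a$ are disjoint, so (5.2) follows from (5.6) and independence. □

The next lemma says that if no admissible set is large, then $f$ has a good partition.

**Lemma 5.3** *Let $\mathcal F$ be a maximal admissible set, and put $n':=n+\#\mathcal F$. There is a dyadic partition $\mathcal P$ with*

$$\#\mathcal P\le Cn',\qquad\sum_{I\in\mathcal P}e(I^*)\le Cn'\lambda .$$

**Proof:** Call $a\in\mathcal E$ full if $N(a)=\kappa(a)$, and let $\mathcal M$ be the set of maximal full nodes. Since $\mathcal F$ is maximal, every $b\in\mathcal E\setminus\mathcal F$ satisfies $b\preceq a$ for some $a\in\mathcal M$. The sets $D_a$, $a\in\mathcal M$, are disjoint, and each contains a point of $X$. Hence

$$\sum_{a\in\mathcal M}e(Q_a)\le C\lambda\sum_{a\in\mathcal M}(N(a)+1)\le C\lambda(\#\mathcal F+\#X). \tag{5.7}$$

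Define the finite tree

$$\mathcal T:=\{I:\ e(I^*)>\lambda\ \text{ and }\ I^*\not\subset Q_a\text{ for all }a\in\mathcal M\}.$$

Let $\mathcal P$ consist of the maximal dyadic cubes that are not in $\mathcal T$.

We first count $\mathcal T$. Let $I\in\mathcal T$, write $a(I)=(x,k)$, and put $j:=m\lfloor k/m\rfloor$. If $b=(x,j)$ belonged to $\mathcal E\setminus\mathcal F$, we would have $I^*\subset Q_b\subset Q_a$ for some $a\in\mathcal M$, which is excluded. So either $x\in X_k\setminus X_j$, or $(x,j)$ is a node that is not isolated, or $(x,j)\in\mathcal F$. By Lemma 4.3, this leaves at most $m(\#X+Cn+\#\mathcal F)$ possibilities for $(x,k)$. Property 2 gives $\#\mathcal T\le Cn'$, and hence $\#\mathcal P\le Cn'$.

The cubes of $\mathcal P$ with $e(I^*)\le\lambda$ contribute at most $Cn'\lambda$ to the sum. Any other $I\in\mathcal P$ has $I^*\subset Q_a$ for some $a=(x,j)\in\mathcal M$. We claim that $\ell(I)\ge r$.

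If not, then $\ell(I)\le r/2$, and (4.3) gives a $y\in X$ with $|x_I-y|<4\Lambda r$. Since $x_I\in Q_a$, Property 1 forces $|y-x|<r$. The parent $J$ of $I$ then satisfies

$$J^*\subset Q(x,(5\Lambda+2)r)\subset Q_a,$$

which contradicts $J\in\mathcal T$.

Thus each $a\in\mathcal M$ accounts for at most $(2\rho)^d$ such cubes, and each has $e(I^*)\le e(Q_a)$. Now apply (5.7). □

**Theorem 5.4** *For $1\le p<\infty$ and $n\ge1$, we have $\omega^t_{Cn}(f)\le C\epsilon_n(\mathcal O(f))$.*

**Proof:** Let $\epsilon>\epsilon_n(\mathcal O(f))$. By Lemma 3.4, there is a constant $C_1\ge1$ such that $\lambda:=C_1\epsilon^p/n$ satisfies (4.1) with $8n$ in place of $n$. Carry out the preceding construction with these parameters and a maximal admissible set $\mathcal F$.

By (5.2) and Markov's inequality, a ball of radius $\epsilon$ contains $f\circ\varphi$ with probability at most $4^n2^{-\#\mathcal F}$. Since $2^n$ such balls cover the orbit, $\#\mathcal F\le3n$. Lemma 5.3 gives

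$$\omega^t_{Cn}(f)^p\le Cn\lambda\le C\epsilon^p .\qquad\square$$

## 6 Proof of Theorem 2.2

From now on $1<p<\infty$. If $\mathcal W$ is a family of disjoint dyadic cubes, then

$$\Big\|\sum_{W\in\mathcal W}\sum_{I\subset W}A_I(f)\Big\|_p^p\le C\sum_{W\in\mathcal W}e(W^*). \tag{6.1}$$

Indeed, the square functions in (W2) that belong to different $W$ have disjoint supports. For $I\subset W$ and any constant $c$, (W1) gives $a_I(f)=a_I((f-c)\mathbf 1_{W^*})$. A second use of (W2) proves (6.1).

The cubes that strictly contain a member of a dyadic partition $\mathcal P$ form a tree with fewer than $\#\mathcal P$ members. Taking $\mathcal W=\mathcal P$ in (6.1) proves the estimates for $t_n$ and $E_n$.

To prove (2.4), assume $d\ge2$ and take any $\lambda>0$ satisfying (4.1). For a node $a=(x,j)$ put

$$s(a):=\lambda^{-1}\big(r^{-d/p'}e_1(Q_a)\big)^p .$$

This quantity controls the wavelet coefficients assigned to $a$. It tends to zero as $j\to\infty$, because $s(a)\le Ce(Q_a)/\lambda$.

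For an isolated node, define the ring $B_a:=Q_a\setminus Q(x,\rho r/4)$. It is covered by the cubes

$$Q(x+rk,r),\qquad k\in\mathbb Z^d,\quad \rho/4\le|k|\le\rho .$$

Since $d\ge2$, their centers are connected by steps of length $r$. By Property 1, the family of all these cubes, over all isolated nodes, satisfies the hypotheses of Lemma 4.2. Together with Lemma 3.1, this gives

$$\sum_{a\text{ isolated}}e(B_a)\le Cn\lambda. \tag{6.2}$$

**Lemma 6.1** *For each node $(x,j)$ there is a $y\in X_{j+1}$ with $|y-x|\le2\rho r$ and*

$$\log(1+s(x,j))\le\log(1+s(y,j+1))+C. \tag{6.3}$$

*If $a=(x,j)$ is isolated, then*

$$\log(1+s(a))+c\min\{s(a),1\}\le\log(1+s(x,j+1))+Ce(B_a)/\lambda. \tag{6.4}$$

**Proof:** Cover $Q_a$ by the cubes $Q(x+rk/2,r/2)$ with $k\in\mathbb Z^d$, $|k|\le2\rho$. By (4.3), each of them either has oscillation at most $\lambda$ or is contained in $Q(y,5r)\subset Q_{(y,j+1)}$ for some $y\in X_{j+1}$ with $|y-x|\le2\rho r$. Lemma 3.1 for $e_1$ gives

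$$s(x,j)\le C\big(1+\max_ys(y,j+1)\big),$$

where the maximum is over all $y\in X_{j+1}$ with $|y-x|\le2\rho r$. This proves (6.3).

Now let $a$ be isolated, and put $Q':=Q_{(x,j+1)}$. Let $c_1$ and $c_2$ be medians of $f$ on $Q'$ and $B_a$. The ring $B_a$ covers at least three quarters of $Q'$. Hence each of the sets $\{f\ge c_1\}$ and $\{f\le c_1\}$ meets $B_a$ in measure at least $|Q'|/4$. It follows that $|c_1-c_2|\,|Q'|\le4e_1(B_a)$. Using $c_1$ on all of $Q_a$, we obtain

$$e_1(Q_a)\le e_1(Q')+Ce_1(B_a).$$

Write $s:=s(a)$, $s':=s(x,j+1)$, and $\theta:=2^{-d/p'}<1$. The last inequality gives

$$s^{1/p}\le\theta\,(s')^{1/p}+C(e(B_a)/\lambda)^{1/p}.$$

By convexity, $s\le\theta s'+b$ with $b:=Ce(B_a)/\lambda$. Therefore

$$\log(1+s)\le\log(1+\theta s')+b\le\log(1+s')-\tfrac{1-\theta}2\min\{s',1\}+b .$$

Since $\min\{s,1\}\le\min\{s',1\}+b$, this proves (6.4). □

**Lemma 6.2** *We have $\sum_{a\text{ isolated}}\min\{s(a),1\}\le Cn$.*

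**Proof:** At level $j$, join two points of $X$ if their distance is at most $2\rho2^{-j}$. Let $\mathcal Z_j$ be the partition of $X$ into connected components. Each component meets $X_j$, and $\mathcal Z_{j+1}$ refines $\mathcal Z_j$. Put

$$\Phi_j:=\sum_{Z\in\mathcal Z_j}\ \max_{x\in Z\cap X_j}\log(1+s(x,j)).$$

If $Z$ contains an $x$ for which $(x,j)$ is isolated, then $Z\cap X_j=\{x\}$ by Property 1, and we use (6.4). Otherwise we use (6.3) at the maximizing point, noting that the resulting $y$ lies in $Z$. This gives

$$\Phi_j+c\sum_a\min\{s(a),1\}\le\Phi_{j+1}+\frac C\lambda\sum_ae(B_a)+Cn_j .$$

Here the sums run over the isolated nodes of level $j$, and $n_j$ is the number of other nodes of that level. Sum over $j$. Since $\Phi_0\ge0$ and $\Phi_j\to0$, the claim follows from (6.2) and Lemma 4.3. □

We can now construct the approximant. Keep the mean of $f$ and those $A_I(f)$, $I\in\mathcal T_X$, for which $a(I)$ is not isolated or $s(a(I))>1$. By Lemmas 4.3 and 6.2, at most $Cn$ cubes are kept. The discarded terms are of two kinds.

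First, each cube outside $\mathcal T_X$ lies in a maximal such cube $W$, and

$$8\Lambda\ell(W)\le\operatorname{dist}(x_W,X)\le17\Lambda\ell(W).$$

By (6.1) and Lemma 4.2, the sum of these terms has norm at most $C(n\lambda)^{1/p}$.

Second, by (W1) and Property 2, the discarded terms from $\mathcal T_X$ are dominated pointwise by a constant times

$$G:=\sum_a(\lambda s(a))^{1/p}|Q_a|^{-1/p}\mathbf 1_{Q_a},$$

where $a$ runs over the isolated nodes with $s(a)\le1$. The rings $B_a$ have bounded overlap: those of one level are disjoint, and on $B_a$ the distance to $X$ is comparable to $r$. Also, $|B_a|\ge|Q_a|/2$.

Let $M$ be the Hardy–Littlewood maximal operator. For $0\le h\in L_{p'}$, Hölder's inequality and Lemma 6.2 give

$$\int Gh\le C\Big(\lambda\sum_as(a)\Big)^{1/p}\Big(\sum_a\int_{B_a}(Mh)^{p'}\Big)^{1/p'}\le C(n\lambda)^{1/p}\|h\|_{p'} .$$

Thus $\sigma_{Cn}(f)^p\le Cn\lambda$. Letting $n\lambda$ decrease to $\omega_n^*(f)^p$ proves (2.4). □

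## 7 Manifold and Kolmogorov widths

The first lemma follows the method of [DKLT].

**Lemma 7.1** *If $1<p<\infty$ and $K\subset L_p$ is compact, then $\delta_{Cn}(K)\le C\sigma_n(K)$.*

**Proof:** The wavelet partial sums converge uniformly on $K$. We may therefore assume that $K$ lies in the span of the constant and finitely many wavelets, which we normalize in $L_p$.

Put $k:=2^dn$. For $g\in K$, let $\tau(g)$ be the $(2k+1)$-st largest absolute value of a wavelet coefficient of $g$. Every member of $\Sigma_n$ omits at least $k$ of the $2k$ largest terms. So (W2) and (W3) give $k^{1/p}\tau(g)\le C\sigma_n(g)$.

Shrink all wavelet coefficients toward zero by $\tau(g)$, stopping at zero. The result $S(g)$ depends continuously on $g$ and has at most $2k$ wavelet terms. By (W3),

$$\|g-S(g)\|_p\le C\sigma_n(g)+Ck^{1/p}\tau(g)\le C\sigma_n(g).$$

A Vandermonde matrix with $4k$ rows is injective on vectors with at most $2k$ nonzero entries. Together with the mean, it maps the compact set $S(K)$ homeomorphically into $\mathbb R^{4k+1}$. By Tietze's theorem, the inverse extends continuously to all of $\mathbb R^{4k+1}$. □

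**Proof of Theorem 2.1(ii):** Lemma 3.4 gives $\omega_{2n}^*(f)\le C\delta_n(\mathcal O(f))$. By (2.4) and Lemma 3.5, $\sigma_{Cn}(\mathcal O(f))\le C\omega_n^*(f)$. Now apply Lemma 7.1. □

**Proof of Theorem 2.1(iii):** Let $p=2$ and $S_j:=\sum_{I\in\mathcal D_j}e(I^*)$. For a deformation $\varphi$, the sets $\varphi(I)$, $I\in\mathcal D_j$, are disjoint, and each lies in $J^*$ for some $J\in\mathcal D_j$. By (2.1) and superadditivity,

$$\sum_{I\in\mathcal D_j}e(f\circ\varphi,I)\le2^dS_j .$$

Approximation by piecewise constants therefore gives $d_n(\mathcal O(f))\le C\omega_n^u(f)$.

For the converse, take the least $j$ with $\Lambda2^{-j}\le1/16$ and $n(4\Lambda2^{-j})^d\le1/2$. Then $2^{jd}\le Cn$. The cubes $I^*$, $I\in\mathcal D_j$, split into a bounded number of packings. Apply Lemma 3.2 to the packing with the largest total oscillation. We obtain increments $\Delta_i$, as in Lemma 3.3, supported in disjoint cubes of measure $(4\Lambda2^{-j})^d$, with

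$$S:=\sum_i\|\Delta_i\|_2^2\ge cS_j .$$

Let $h:=\sum_i\pm\Delta_i(\cdot+z)$, with independent random signs and an independent uniform $z\in\Omega$. The orbit is invariant under translations, so $h$ is a difference of two of its members. Also $\|h\|_2^2=S$. If $\|g\|_2=1$, Young's inequality gives

$$\mathbb E\langle h,g\rangle^2\le\sum_i\|\Delta_i\|_1^2\le(4\Lambda2^{-j})^dS\le\frac S{2n}.$$

Summing over an orthonormal basis of a space $V$ with $\dim V\le n$, we find $\mathbb E\operatorname{dist}(h,V)^2\ge S/2$. Hence

$$4\,d_n(\mathcal O(f))^2\ge S/2\ge c\,\omega^u_{Cn}(f)^2.\qquad\square$$

## 8 Proofs of Theorem 2.3 and the corollaries

We need an inverse estimate. In the next lemma, $(\Sigma^\bullet,\omega^\bullet)$ stands for any of $(\Sigma^t,\omega^t)$, $(\Sigma,\omega^*)$, and $(\Sigma^u,\omega^u)$.

**Lemma 8.1** *Let $1<p<\infty$, $k\ge1$, and $0<\tau\le1$. If $g\in\Sigma^\bullet_k$ and $n\ge Ck\tau^{-d}$, then $\omega_n^\bullet(g)\le C\tau\|g\|_p$.*

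**Proof:** Let $\Gamma$ be the index set of $g$. Call $Q=Q(z,r)$ bad if it meets $I^*$ for some $I\in\Gamma$ with $\tau\ell(I)<r$.

Suppose that $Q$ is not bad, and let $y\in Q$. Only terms with $\ell(I)\ge r/\tau$ are nonzero on $Q$, and there are boundedly many at each level. By (W1), each has Lipschitz constant at most $C\,Mg(y)/\ell(I)$. Summing over the levels gives

$$e(g,Q)\le C\tau^p|Q|\inf_Q(Mg)^p. \tag{8.1}$$

Since $M$ is bounded on $L_p$, it remains to count the bad cubes in each case.

In a packing, each $I\in\Gamma$ makes at most $C\tau^{-d}$ cubes bad. This is because their disjoint doubles each contain a cube of radius $\tau\ell(I)$ centered in $I^*$. Delete the bad cubes and sum (8.1) over the others.

Next let $\Gamma$ be a tree. The dyadic cubes $J$ for which $J^*$ is bad also form a tree. Passing to an ancestor if necessary, we may assume that the cube $I$ which makes $J^*$ bad satisfies $\ell(I)\ge\ell(J)$. Then $\tau\ell(I)/\Lambda<\ell(J)\le\ell(I)$, so each $I$ accounts for at most $C\tau^{-d}$ cubes $J$. The maximal cubes outside this tree form a partition of size at most $Ck\tau^{-d}$. For these cubes, (8.1) gives $e(g,J^*)\le C\tau^p\int_J(Mg)^p$.

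In the uniform case, let $\Gamma=\bigcup_{i<j}\mathcal D_i$. Use the coarsest uniform partition with $\Lambda\ell(J)\le\tau2^{-j}$. None of its cubes has a bad $J^*$. □

**Proof of Theorem 2.3:** By (2.5) and monotonicity, each approximation quasi-norm is bounded by the corresponding right side.

For the converse, let $w_n(f)$ denote $\epsilon_n(\mathcal O(f))$, $\omega_n^*(f)$, or $d_n(\mathcal O(f))$, and let $E_n^\bullet(f)$ be the corresponding wavelet error. In the second case, Theorem 2.1(ii) allows us to use $\omega_n^*$ in place of the manifold width. In all three cases,

$$w_{n+n'}(f+g)\le w_n(f)+w_{n'}(g),\qquad w_0(f)\le C\|f\|_p .$$

By Lemma 8.1 and Theorem 2.1,

$$w_n(g)\le C(k/n)^{1/d}\|g\|_p,\qquad g\in\Sigma_k^\bullet,\quad n\ge1 .$$

Fix $\beta$ with $\alpha<\beta<1/d$, and fix $J\ge0$. Choose $S_j\in\Sigma^\bullet_{2^j}$ with errors arbitrarily close to the best ones, and put $S_{-1}:=0$. Then $S_j-S_{j-1}\in\Sigma^\bullet_{2^{j+1}}$. Assign to this difference the index

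$$n_j:=\lceil2^j2^{(J-j)\beta d}\rceil,\qquad0\le j\le J.$$

Since $\beta d<1$, we have $\sum_jn_j\le C2^J$. Assign the index zero to $f-S_J$. With $E^\bullet_{1/2}(f):=\|f\|_p$, we obtain

$$w_{C2^J}(f)\le C\sum_{j=0}^J2^{-(J-j)\beta}E^\bullet_{2^{j-1}}(f).$$

Since $\alpha<\beta$, the discrete Hardy inequality [DL, p. 27] completes the proof. □

**Proof of Corollary 2.4:** Widths and entropy numbers are monotone and homogeneous in the set. So (2.5) bounds the three wavelet errors on $K$ as claimed. The reverse bound in (ii) is Lemma 7.1. The reverse bound in (iii) holds because $\Sigma_n^u$ is a linear space of dimension at most $n$.

The remaining implication in (i) is the tree counting argument of [CDDD]. There are at most $C^k$ trees with at most $k$ cubes, and each gives a linear space of dimension at most $Ck$. Hence the set $\{g\in\Sigma_k^t:\|g\|_p\le1\}$ has $n$-th entropy number at most $C2^{-cn/k}$. If $t_n(K)=O(n^{-\alpha})$, then the differences $S_j-S_{j-1}$ above have norm $O(2^{-j\alpha})$, uniformly on $K$. Spend $\lceil2^{(J+j)/2}\rceil$ bits on the $j$-th difference, for $j\le J$. This uses $O(2^J)$ bits and gives error $O(2^{-J\alpha})$.

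Finally, the composition of two deformations with parameter at most $1/5$ has parameter at most $1/2$. Theorem 2.3, applied with the parameters $\eta$ and $1/2$, shows that deformations act uniformly boundedly on $\mathcal A_\infty^\alpha(L_p,\mathrm{tree})$. Its unit ball is therefore stable, and its maximality follows from (i). □

**Proof of Corollary 2.5:** Apply Lemma 3.3 with $\nu=64n$. By (2.4), we may assume $\delta>0$. Fix a representative of $f$, and choose any $h_s\in\mathcal H$ for each $s\in\{0,1\}^\nu$.

Draw independent points $x_i$ with densities $|\Delta_i|^p/\|\Delta_i\|_p^p$, and put $y_i:=f(x_i)+\Delta_i(x_i)/2$. The *pattern* of a function $g$ is the vector $(\mathbf 1\{g(x_i)>y_i\})_{i\le\nu}$. Let $H(s)$ be the Hamming distance between the patterns of $f_s$ and $h_s$. If they differ at $i$, then $|f_s(x_i)-h_s(x_i)|\ge|\Delta_i(x_i)|/2$. Consequently,

$$\|f_s-h_s\|_p^p\ge(\delta/2)^p\,\mathbb EH(s).$$

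For fixed points $x_i$, the patterns of the $f_s$ run through all of $\{0,1\}^\nu$. By Sauer's lemma, $\mathcal H$ has at most $(64\mathrm e)^n$ patterns. By Hoeffding's inequality, the proportion of $s$ with $H(s)\le\nu/4$ is at most $(64\mathrm e)^n\exp(-8n)\le1/2$. Averaging over $s$ and the $x_i$, we find an $s$ with

$$\|f_s-h_s\|_p^p\ge(\delta/2)^p\,\nu/8\ge c\,\omega^*_{64n}(f)^p .$$

The corollary now follows from (2.4). □
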